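# DISTANCE-AWARE SCALING WITH NEAR-OPTIMAL REGRET IN EVERY COORDINATEWISE GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A method that learns how far each coordinate must move needs an initial scale for that distance. DA-AdaGrad and per-coordinate parameter-free methods choose this scale without regard to the gradients of other coordinates. We introduce **DA-FTRL**, which reassigns a coordinate's scale whenever its gradient accumulator crosses a power of two, using the earlier crossings of all coordinates. It needs no gradient bound, and its regret bound involves initial distances rather than trajectory radii. For every comparator set with a submodular support function, an explicit rule comes within $O(\log\log d)$ of the best algorithm that knows the final accumulators. This factor is optimal, whereas any method that updates coordinates independently can lose $\Omega(\sqrt{\log d})$. On an arbitrary sign-symmetric domain, a suitable rule matches every attainable AdaGrad-style bound within $O(\sqrt{\log\log d})$, and the tuned bound is minimax optimal up to a constant. These comparisons allow an additive term independent of the horizon.

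## 1 INTRODUCTION

Diagonal AdaGrad normalizes coordinate $i$ by the root $a_i$ of its accumulated squared gradients (Duchi et al., 2011; McMahan & Streeter, 2010). With learning rates proportional to the distances $d_i$ from a solution, the ideal regret has order $\sum_i d_ia_i$. Anonymous (2027) pursues this target with DA-AdaGrad, which enlarges a coordinate's steps according to its largest displacement. Theorem 5.1 of that paper bounds the regret on a box in terms of the resulting trajectory.

That theorem leaves open which dependence on distances and accumulators is achievable. Parameter-free methods give a partial answer: they replace trajectory radii by $d_i$, paying a factor $\sqrt{\log(d_i/\epsilon_i)}$ for starting at scale $\epsilon_i$. Their scales must be small enough for the case in which all coordinates receive large gradients. The logarithm therefore remains even when few coordinates actually compete.

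We allocate the scales online. A coordinate that reaches a new gradient level receives a scale reflecting how much it adds to the coordinates that arrived earlier. Our contributions are as follows.

- We prove a trajectory-free regret bound for arbitrary online scale assignments on any compact convex domain (Theorem 5.1).
- We give an explicit assignment whose regret is within $O(\log\log d)$ of a Gaussian width in every submodular geometry (Theorem 5.2). Examples include boxes, $\ell_p$ balls, overlapping groups and matroid constraints.
- We show that scale assignment captures every attainable scale-free bound in distances and accumulators, up to the square root of an iterated logarithm (Theorem 5.3).
- We determine the minimax regret for known accumulators on every sign-symmetric domain, and the worst-case price of not knowing them (Theorem 5.4). We also prove separations from the actual regret of DA-AdaGrad and of all per-coordinate methods (Proposition 6.1).

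## 2 RELATED WORK

DoG sets step sizes from maximal displacement (Ivgi et al., 2023), and DA-AdaGrad uses this statistic coordinatewise. Stronger guarantees follow from running a parameter-free learner in each coordinate (Streeter & McMahan, 2012; Cutkosky & Orabona, 2018). The sharpest order known to us is due to Zhang et al. (2024) and the revised version of Jacobsen & Cutkosky (2022), with clipping handling unknown gradient bounds (Cutkosky, 2019a). Our stability argument adapts that of Jacobsen and Cutkosky and uses a second-order correction as in Chen et al. (2021). With fixed scales it recovers the known leading term. Our improvement comes from reassigning them.

Levy & Duchi (2019) show that diagonal preconditioning is minimax optimal on quadratically convex, sign-symmetric domains, for suitable gradient geometries. They also show that linear methods lose $\sqrt{d/\log d}$ on the $\ell_1$ ball. Other methods adapt to a list of geometries (Cutkosky, 2019b; Martínez-Rubio & Orabona, 2026). Our benchmark is the best algorithm for the realized accumulators, without quadratic convexity.

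Srebro et al. (2011) prove that mirror descent is nearly universal for worst-case regret. Foster et al. (2018) characterize adaptive bounds through martingale inequalities and Burkholder functions. Theorem 5.3 is in this tradition. It shows that one family of separable regularizers suffices, with scales depending only on level crossings.

Submodular norms are studied by Patton et al. (2023), and their use in structured sparsity goes back to Bach (2010). Comparing marginal values with a random sample is a technique from correlation gaps and stochastic probing (Agrawal et al., 2010; Gupta et al., 2017). The tree examples of the latter literature also inspired Appendix D.3. Priors assigned on arrival appear in Mourtada & Maillard (2017).

## 3 PRELIMINARIES

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with $d\ge3$. Translate so that $w_1=0\in\mathcal W$, and assume $b_i:=\max_{w\in\mathcal W}|w_i|>0$. The losses $f_t$ are convex, with subgradients $g_t\in\partial f_t(w_t)$. For $w^\star\in\mathcal W$, set
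$$R_T=\sum_{t=1}^T\big(f_t(w_t)-f_t(w^\star)\big),\qquad a_{t,i}=\Big(\sum_{k\le t}g_{k,i}^2\Big)^{1/2},\qquad G_i=\max_{t\le T}|g_{t,i}|.$$
Write $a_i=a_{T,i}$, $d_i=|w_i^\star|$ and $\mathbf d=(d_i)_i$. The symbols $C,c$ denote positive universal constants, and $\odot$ is the coordinatewise product.

On a box, DA-AdaGrad takes projected steps $-\eta q_{t,i}g_{t,i}/a_{t,i}$, where $q_{t,i}^2=1+\gamma\max_{k\le t}w_{k,i}^2$. With $D_i=\max_{t\le T+1}|w_{t,i}-w_i^\star|$, Anonymous (2027) proves
$$R_T\le\frac1{2\eta}\sum_{t,i}\frac{D_i^2(a_{t,i}-a_{t-1,i})}{q_{t,i}}+\frac\eta2\sum_{t,i}\frac{q_{t,i}g_{t,i}^2}{a_{t,i}}.\tag{1}$$
The parameter-free bounds cited above have leading term $C\sum_ia_i\rho_{\epsilon_i}(d_i)$, where
$$\rho_\epsilon(z)=(|z|+\epsilon)\sqrt{1+\log(1+|z|/\epsilon)}.$$
Since $\epsilon\sqrt{1+|z|/\epsilon}\le\epsilon+|z|/2$,
$$|z|\le\rho_\epsilon(z)\le\epsilon+\tfrac32|z|\sqrt{1+\log(1+|z|/\epsilon)}.\tag{2}$$

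Let $N$ be an *absolute* norm, meaning $N(x)=N(|x|)$, with dual $N_*$. If $N_*(w^\star)\le1$, then $d_i\le N(\mathbf e_i)$. The choice $\epsilon_i=N(\mathbf e_i)/d$ thus gives
$$\sum_ia_i\rho_{\epsilon_i}(d_i)\le CN(a)\sqrt{\log d}.\tag{3}$$
We compare this with the Gaussian width $\omega(a)=\mathbb EN(a\odot Z)$, where $Z\sim\mathcal N(0,I_d)$. Jensen's inequality gives $N(a)\le2\omega(a)$.

A nonnegative function $B(\mathbf d,a)$ is *attainable* on $\mathcal U\subseteq\mathcal W$ if some deterministic algorithm and some finite $H$ satisfy
$$R_T\le B(\mathbf d,a)+H\max_iG_i\tag{4}$$
for all $T$, all linear losses and all $w^\star\in\mathcal U$.

When $\mathcal U=\mathcal W$ is the unit ball of $N_*$, we use two further quantities. The *informed value* $V(a)$ is the infimum of constants $B$ for which (4) can be guaranteed on all sequences with accumulators at most $a$. The *price of adaptation* $\Pi(N)$ is the infimum of $\Pi$ for which the function $\Pi V(\cdot)$ is attainable. Independent gradients $\pm a_i/\sqrt T$ and the central limit theorem give $V(a)\ge\omega(a)$.

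## 4 DISTANCE-AWARE SCALING WITH REASSIGNED SCALES

### 4.1 Reassigning the initial scale

With $s\approx a_{t,i}$, the regularizer $s\rho_\epsilon$ produces a learning rate of order $\rho_\epsilon(w_{t,i})/a_{t,i}$. Thus $\epsilon$ plays the role of $\eta$ in DA-AdaGrad, and current displacement replaces maximal displacement.

Once $a_{t,i}>0$, the *level* of coordinate $i$ is the least $s\in2^{\mathbb Z}$ with $a_{t,i}\le s$. Entering a new level is an *event* $(i,s)$. The *history* $h=(e_1,\dots,e_n)$ lists the events $e_j=(i_j,s_j)$ in time order, with ties ordered by coordinate. A *rule* assigns a scale $\epsilon_j>0$ as a function of $e_1,\dots,e_j$. Its cost is
$$\mathcal C(h,\mathbf d)=\sum_js_j\rho_{\epsilon_j}(d_{i_j}).$$

A second regularizer controls unexpectedly large gradients. Let $m_{t,i}(\alpha)=\#\{k\le t:|g_{k,i}|>\alpha\}$ and $\log_+=\max\{\log,0\}$. For $|z|\le b_i$, define
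$$\theta_{t,i}(\alpha)=\frac{b_i}{(1+m_{t,i}(\alpha))^2},\qquad\chi_{t,i}(z)=2\int_0^\infty\!\!\int_0^{|z|}\log_+\frac{v}{\theta_{t,i}(\alpha)}\,dv\,d\alpha.$$
The inner integral vanishes when $m_{t,i}(\alpha)=0$, so the outer integral is a finite sum.

> **Algorithm 1: DA-FTRL**
>
> **Input:** domain $\mathcal W$ and a rule. Set $w_1=0$ and $\varphi_{0,i}=0$.
>
> For $t=1,2,\dots$, observe $g_t$ and process each coordinate $i$:
>
> 1. If an event $(i,s)$ occurs, obtain its scale $\epsilon$ and set $\varphi_{t,i}=\varphi_{t-1,i}+s\rho_\epsilon$.
> 2. Otherwise set $\varphi_{t,i}=\varphi_{t-1,i}+(6g_{t,i}^2/s)\rho_\epsilon$, using the coordinate's current level and scale. Add nothing if $g_{t,i}=0$.
>
> With $\psi_{t,i}=\varphi_{t,i}+\chi_{t,i}$, choose
> $$w_{t+1}\in\arg\min_{w\in\mathcal W}\ L_t(w),\qquad L_t(w)=\sum_{k\le t}\langle g_k,w\rangle+\sum_i\psi_{t,i}(w_i).$$

On a box, the update consists of $d$ one-dimensional convex problems.

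### 4.2 The marginal rule

An absolute norm is *submodular* if $N(x\vee y)+N(x\wedge y)\le N(x)+N(y)$ for $x,y\ge0$. Weighted $\ell_q$ norms have this property, as do their sums over overlapping groups. So does the support function of
$$\Big\{u:\sum_{i\in A}|u_i|\le\Phi(A)\text{ for all }A\Big\}$$
for any normalized monotone submodular $\Phi$ that is positive on singletons. Additive $\Phi$ gives a box.

For a set $S$ of events, let $x(S)_i$ be the largest level of $i$ in $S$, or zero if there is none. Put $F(S)=N(x(S))$ and $F(e\mid S)=F(S\cup\{e\})-F(S)$. Let $E_j=\{e_1,\dots,e_j\}$, and let $S_\lambda$ retain each event independently with probability $\lambda$. The *marginal rule* with parameter $\eta>0$ is
$$\epsilon_j=\frac{2\eta}{s_j}\int_0^1\lambda\,\mu_j(\lambda)\,d\lambda,\qquad\mu_j(\lambda)=\mathbb EF(e_j\mid S_\lambda\cap E_{j-1}).\tag{5}$$
An event receives a small scale when even a sparse sample of earlier events makes it redundant. Appendix B.3 gives a randomized version using at most $2j$ evaluations of $N$ at event $j$.

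## 5 THEORETICAL RESULTS

**Theorem 5.1 (Regret bound for DA-FTRL).** *For every rule, loss sequence, horizon and comparator,*
$$R_T\le19\,\mathcal C(h,\mathbf d)+2\sum_ib_iG_i.\tag{6}$$

The proof is in Appendix A. The levels of coordinate $i$ sum to at most $4a_i$, so fixed scales give the leading term $76\sum_ia_i\rho_{\epsilon_i}(d_i)$.

For the marginal rule, let $Y_1,\dots,Y_d$ be independent with $\Pr(Y_i>y)=e^{-y^2/2}$, and define
$$I(a)=\int_0^\infty\mathbb EN\big(a\odot\mathbf 1\{Y>y\}\big)\,dy.$$

**Theorem 5.2 (Submodular geometries).** *Let $N$ be submodular. Under rule (5), for every $r>0$ and every $w^\star\in\mathcal W$ with $N_*(w^\star)\le r$,*
$$R_T\le C\Big[rI(a)+\big(\eta+r\sqrt{\log(1+r/\eta)}\big)N(a)\Big]+2\sum_ib_iG_i.\tag{7}$$
*Moreover,*
$$N(a)\le I(a)\le C\min\big\{\omega(a)\log\log d,\ N(a)\sqrt{\log d}\big\}.\tag{8}$$

Appendix B gives the proof. For $\eta=r=1$, the leading term never exceeds the order of (3). It is also within $O(\log\log d)$ of the lower bound $\omega(a)$, simultaneously for every $a$.

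**Could another algorithm give a much better bound?** The next result applies without submodularity and allows arbitrary dependence on the distances.

**Theorem 5.3 (Every attainable bound).** *Let $\mathcal U\subseteq\mathcal W$ be invariant under coordinate sign changes. Let $B(\mathbf d,a)$ be attainable on $\mathcal U$, and nondecreasing and positively homogeneous of degree one in $a$. For every $\tau\in(0,1]$, there is a rule such that, for all convex losses and $w^\star\in\mathcal U$,*
$$R_T\le C\sqrt{\kappa}\,B(\mathbf d,a)+C\tau\sum_ib_ia_i+2\sum_ib_iG_i,\qquad\kappa=\log\big(3+\log(1+1/\tau)\big).$$
*If $\mathcal U=\mathcal W$ and $B$ depends only on $a$, some rule satisfies*
$$R_T\le C\sqrt{\log\log d}\,B(a)+2\sum_ib_iG_i.$$

Appendix C contains the proof. For a known horizon, choosing $\tau=T^{-1/2}$ absorbs the middle term because $\tau a_i\le G_i$.

**What is gained by knowing the accumulators?** Anonymous (2027) compares bounds after tuning $\eta$ in hindsight. The corresponding tuned form of (6) is
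$$\Gamma(a)=\inf_{\epsilon>0}\ \max_{N_*(u)\le1}\ \sum_ia_i\rho_{\epsilon_i}(u_i).$$

**Theorem 5.4 (Optimal tuning and the price of adaptation).**

1. *For every absolute norm and every $a$, we have $c\,\Gamma(a)\le V(a)\le76\,\Gamma(a)$.*
2. *Every submodular norm has $\Pi(N)\le C\log\log d$. For $1\le q\le\infty$,*
$$\Pi(\ell_q)=\Theta\big(1+\log\min\{q,\log_2d\}\big).$$
3. *The supremum of $\Pi(N)$ over absolute norms on $\mathbb R^d$ is $\Theta(\sqrt{\log d})$.*

The proof is in Appendix D. Taking $q=\infty$ shows that the factor $\log\log d$ is necessary. Part 3 shows that this guarantee cannot extend to all absolute norms.

## 6 SEPARATION FROM EARLIER METHODS

Call a deterministic method *per-coordinate* if $w_{t,i}$ depends on the gradients only through coordinate $i$. Take $\mathcal W=[-1,1]^d$ and $\|w^\star\|_1\le1$. Call a linear loss sequence *admissible* if $a_i\le1$ and $G_i\le1/d$ for all $i$.

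With $N=\ell_\infty$ and $\eta=1$, Theorem 5.2 gives regret $O(\sqrt{\log d})$ on every admissible sequence. It gives $O(1)$ when only one coordinate has nonzero gradients.

**Proposition 6.1.**

1. *Let $T=3n$ with $n\ge d^2$. For every $\eta>0$ and $\gamma\ge0$, DA-AdaGrad has regret at least $\sqrt d/14$ on some admissible sequence.*
2. *For large $d$, and $T$ sufficiently large given $d$, every per-coordinate method has either regret at least $\sqrt{\log d}$ on an admissible sequence with one active coordinate, or regret at least $d^{1/3}$ on some admissible sequence.*

Appendix E gives the proof. In particular, neither retuning nor a sharper analysis of (1) can yield (7).

## 7 CONCLUSION

Reassigning initial scales reduces the price of unknown accumulators from $\sqrt{\log d}$ to the optimal $\log\log d$ in submodular geometries. The same mechanism nearly attains every feasible scale-free coordinatewise bound.

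Our comparisons concern worst-case leading terms. They do not assert that DA-FTRL beats DA-AdaGrad on each sequence, and the additive term $\sum_ib_iG_i$ can matter at short horizons. The rule in Theorem 5.3 is obtained nonconstructively, and we do not know whether its factor $\sqrt\kappa$ is necessary.

## A PROOF OF THE DA-FTRL REGRET BOUND

### A.1 Control of one step

Write $\ell=1+\log(1+|z|/\epsilon)\ge1$. For $z\ne0$,
$$\rho_\epsilon''(z)=\frac{2\ell-1}{4(|z|+\epsilon)\ell^{3/2}}\ge\frac1{4\rho_\epsilon(z)}.$$
The function $\rho_\epsilon$ increases in $|z|$, so it is convex. Doubling $z$ at most doubles both $|z|+\epsilon$ and $\ell$, so $\rho_\epsilon(2z)\le3\rho_\epsilon(z)$.

The function $\chi_{t,i}$ is convex and nondecreasing in $t$. Except at finitely many points,
$$\chi_{t,i}''(z)=\frac2{|z|}\int_0^\infty\mathbf 1\{\theta_{t,i}(\alpha)<|z|\}\,d\alpha.$$

**Lemma A.1 (One-step estimate).** *Let $x,y\in[-b_i,b_i]$, $g=g_{t,i}$ and $z(v)=y+v\operatorname{sign}(x-y)$. Then*
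$$\int_0^{|x-y|}\big(|g|-v\psi_{t-1,i}''(z(v))\big)\,dv\le(\varphi_{t,i}-\varphi_{t-1,i})(y)+\int_0^{|g|}\theta_{t-1,i}(\alpha)\,d\alpha.$$

*Proof.* The case $g=0$ is immediate. Otherwise split the integral at $v=|y|$.

First consider $v\le|y|$. If an event $(i,s)$ occurs, this part is at most $|g||y|\le s\rho_\epsilon(y)$. If no event occurs, then $s\rho_\epsilon$ is already a summand of $\varphi_{t-1,i}$. Since $|z(v)|\le2|y|$, the curvature is at least $s/(12\rho_\epsilon(y))$. This part is then at most
$$\int_0^\infty\Big(|g|-\frac{sv}{12\rho_\epsilon(y)}\Big)_+dv=\frac{6g^2}{s}\rho_\epsilon(y).$$
In either case the bound equals the increment of $\varphi$.

For $v>|y|$, we have $|z(v)|=v+y\operatorname{sign}(x-y)\in(0,2v)$. Therefore
$$|g|-v\chi_{t-1,i}''(z(v))\le\int_0^{|g|}\mathbf 1\{|z(v)|\le\theta_{t-1,i}(\alpha)\}\,d\alpha.$$
Because $|z(v)|$ is a translate of $v$, integration gives the second term. □

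### A.2 Proof of the regret theorem

*Proof of Theorem 5.1.* Let $\Psi_t(w)=\sum_i\psi_{t,i}(w_i)$. Convexity, $L_0=0$ and $L_T(w^\star)\ge L_T(w_{T+1})$ give $R_T\le\Psi_T(w^\star)+\sum_t\Delta_t$, where
$$\Delta_t=\langle g_t,w_t-w_{t+1}\rangle-\big[L_{t-1}(w_{t+1})-L_{t-1}(w_t)\big]-(\Psi_t-\Psi_{t-1})(w_{t+1}).$$
The convex function $p(\lambda)=L_{t-1}(w_t+\lambda(w_{t+1}-w_t))$ is minimized on $[0,1]$ at zero. Hence $p(1)-p(0)\ge\int_0^1(1-\lambda)p''(\lambda)\,d\lambda$, since kinks only increase the left side. In coordinate $i$, substitute $v=(1-\lambda)|w_{t+1,i}-w_{t,i}|$. Lemma A.1 with $x=w_{t,i}$ and $y=w_{t+1,i}$ yields
$$\Delta_t\le\sum_i\int_0^{|g_{t,i}|}\theta_{t-1,i}(\alpha)\,d\alpha.$$
The $m$th time that $|g_{t,i}|>\alpha$, the integrand is $b_i/m^2$. Thus $\sum_t\Delta_t\le2\sum_ib_iG_i$.

After a coordinate enters level $s$, its further squared gradients at that level sum to at most $3s^2/4$. Hence $\sum_i\varphi_{T,i}(w_i^\star)\le\frac{11}2\mathcal C(h,\mathbf d)$. Also, $d_i\le b_i$ and $m_{T,i}(\alpha)\le a_i^2/\alpha^2$, so
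$$\chi_{T,i}(w_i^\star)\le4d_i\int_0^\infty\log(1+a_i^2/\alpha^2)\,d\alpha=4\pi d_ia_i.$$
Finally, $\sum_id_ia_i\le\mathcal C(h,\mathbf d)$ by (2), and $11/2+4\pi<19$. □

## B ANALYSIS OF THE MARGINAL RULE

### B.1 Proof of (7)

We have $x(S\cup S')=x(S)\vee x(S')$ and $x(S\cap S')\le x(S)\wedge x(S')$. Thus $F$ is monotone and submodular, and each $\mu_j$ is nonincreasing. Also $\mu_j$ is continuous with $\mu_j(0)>0$, so $\epsilon_j>0$.

Fix the final event set $E$ and put $\phi(\lambda)=\mathbb EF(S_\lambda)$. Telescoping gives
$$\sum_j\lambda\mu_j(\lambda)=\phi(\lambda)\le F(E)\le2N(a).$$
It follows from (5) that
$$\sum_js_j\epsilon_j\le4\eta N(a),\qquad s_j\epsilon_j\ge\eta\lambda^2\mu_j(\lambda)\quad(0<\lambda\le1).\tag{9}$$

Put $v_j=s_jd_{i_j}$ and $v(S)=\sum_{e_j\in S}v_j$. Distinct levels of one coordinate sum to at most twice the largest, so
$$v(S)\le2\langle\mathbf d,x(S)\rangle\le2rF(S).$$
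In particular, $v(E)\le4rN(a)$. Submodularity also gives
$$F(S)\le\mathbb EF(S\cup S_\lambda)\le\phi(\lambda)+\sum_{e_j\in S}\mu_j(\lambda).$$

Define $y_j=\sqrt{\log_+(\eta d_{i_j}/(4r\epsilon_j))}$. For $y>0$, take $S=\{e_j:y_j>y\}$ and $\lambda=e^{-y^2/2}$. By (9), every $e_j\in S$ has $\mu_j(\lambda)\le v_j/(4r)$. The last two displays give $v(S)\le2r\phi(\lambda)+v(S)/2$. Rearranging and integrating in $y$,
$$\sum_jv_jy_j\le4r\int_0^\infty\phi(e^{-y^2/2})\,dy.$$

Let $\xi_i^{(k)}$ indicate that $(i,2^{-k}x(E)_i)$ is sampled, using an additional independent coin when that event is absent. Then $x(S_\lambda)\le\sum_{k\ge0}2^{1-k}a\odot\xi^{(k)}$. For $\lambda=e^{-y^2/2}$, each $\xi^{(k)}$ has the law of $\mathbf 1\{Y>y\}$. The triangle inequality therefore gives $\sum_jv_jy_j\le16rI(a)$.

Since $1+d_{i_j}/\epsilon_j\le(1+4r/\eta)e^{y_j^2}$, inequalities (2) and (9) imply
$$\mathcal C(h,\mathbf d)\le4\eta N(a)+6rN(a)\sqrt{1+\log(1+4r/\eta)}+24rI(a).$$
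Theorem 5.1 and the inequality $N\le I$, proved next, give (7). □

### B.2 Proof of (8)

By Jensen's inequality, $I(a)\ge N(a)\mathbb EY_1\ge N(a)$. The variable $Y_i$ has the law of $\sqrt{Z_i^2+Z_i'^2}\le|Z_i|+|Z_i'|$, with $Z'$ an independent copy of $Z$. Hence the integrand defining $I(a)$ is at most
$$\min\big\{N(a),\ 2\omega(a)/y,\ de^{-y^2/2}N(a)\big\}.\tag{10}$$
Put $y_0=\sqrt{2\log d}$. The integral over $y>y_0$ is at most $N(a)$. Thus $I(a)\le(y_0+1)N(a)$, and also $I(a)\le2N(a)+2\omega(a)\log y_0$. Since $N\le2\omega$, this proves (8). □

### B.3 A randomized implementation

After assigning $\epsilon_j$, give $e_j$ an independent uniform label in $[0,1]$. Let $\widehat S_\lambda$ contain the events with label at most $\lambda$. In (5), replace $\mu_j(\lambda)$ by $F(e_j\mid\widehat S_\lambda\cap E_{j-1})$, a nonincreasing step function with at most $j$ pieces.

The first inequality in (9) holds in expectation, because each label is independent of its event and the past. The second inequality and the bound on $v(S)$ hold pathwise, with $F(\widehat S_\lambda)$ replacing $\phi(\lambda)$. For a fresh sample $S_\lambda$ unseen by the algorithm,
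$$F(\widehat S_\lambda)\le F(S_\lambda)+\sum_{e_j\in\widehat S_\lambda}F(e_j\mid S_\lambda\cap E_{j-1}).$$
Both terms on the right have expectation $\mathbb E\phi(\lambda)$. For fixed $r$, (7) therefore holds with expectations on both sides, even when the losses depend on past iterates.

## C PROOF OF THE COMPARISON WITH ATTAINABLE BOUNDS

Here and in Appendix D we use Sion's minimax theorem: infimum and supremum may be exchanged for a continuous convex–concave function on a product of convex sets, one of which is compact. Throughout, $\xi_1,\dots,\xi_n$ are independent fair signs. A sequence is *predictable* if its $t$th term depends only on earlier signs.

### C.1 Two betting lemmas

**Lemma C.1 (From signs to small gradients).** *Let $z_t\in\mathbb R^d$ be predictable, and let $U\in\mathcal U$ be a function of the signs. Put $M=\sum_tz_t\xi_t$ and $a_i=(\sum_tz_{t,i}^2)^{1/2}$. Every attainable $B$ satisfies*
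$$\mathbb E\langle U,M\rangle\le2\,\mathbb EB(|U|,a).$$
*On a norm ball, if $a\le\bar a$ always, then $\mathbb E\langle U,M\rangle\le2V(\bar a)$.*

*Proof.* Fix an odd $m$. Generate $\xi_t$ as the sign of a sum of $m$ fresh fair signs $\zeta$, and play the corresponding $m$ gradients $-z_t\zeta/\sqrt m$. The final accumulators equal $a$, and the learner's expected loss is zero. The magnitude of each sum is independent of all the $\xi$'s. As $m\to\infty$, the expected regret against $U$ thus tends to $\sqrt{2/\pi}\,\mathbb E\langle U,M\rangle$, while $\max_iG_i\to0$ uniformly. Both claims follow from (4). □

**Lemma C.2 (Realizing the scale cost).** *Let $U\in[0,b]$ be a function of the signs, and set $\epsilon=\mathbb EU+\tau b$. There are predictable $\pi_t$ with $\sum_t\pi_t^2\le1$ such that*
$$\mathbb E\rho_\epsilon(U)\le\sqrt\kappa\ \mathbb E\Big[U\sum_t\pi_t\xi_t\Big]+5\epsilon.$$

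*Proof.* The positive martingale $X_t=\epsilon+\mathbb E[U\mid\xi_1,\dots,\xi_t]$ satisfies $X_t=X_{t-1}(1+\beta_t\xi_t)$, with $\beta_t$ predictable and $|\beta_t|<1$. Let $\Sigma_t=\sum_{k\le t}\beta_k^2$ and $L=1+\log(1+1/\tau)$, so that $\kappa=\log(2+L)$. Define
$$\pi_t=\frac{\beta_t\mathbf 1\{\Sigma_t\le L+1\}}{\sqrt{\kappa(1+\Sigma_t)}}.$$
Comparison with $\int_0^{L+1}dx/(1+x)$ gives $\sum_t\pi_t^2\le1$.

Let $\Sigma'$ be the last value of $\Sigma_t$ not exceeding $L+1$. Then $\Sigma'\ge\Sigma_n\wedge L$, and
$$\sqrt\kappa\sum_t\beta_t\pi_t\ge\frac{\Sigma'}{\sqrt{1+\Sigma'}}\ge\sqrt{\Sigma_n\wedge L}-1.$$
Moreover, $\mathbb E[U\pi_t\xi_t]=\mathbb E[X_{t-1}\beta_t\pi_t]=\mathbb E[X_n\beta_t\pi_t]$. Hence
$$\mathbb E\big[X_n\sqrt{\Sigma_n\wedge L}\big]\le\sqrt\kappa\ \mathbb E\Big[U\sum_t\pi_t\xi_t\Big]+X_0.\tag{11}$$

Put $W=(X_n/X_0)e^{-\Sigma_n}$. Since $(1+\beta^2)e^{-\beta^2}\le1$,
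$$\mathbb E[X_nW]=X_0\,\mathbb E\prod_t(1+\beta_t\xi_t)^2e^{-\beta_t^2}\le X_0.$$
Now $\rho_\epsilon(U)=X_n\sqrt\ell$, where $\ell=1+\log(X_n/\epsilon)\le L$. Because $X_0\le2\epsilon$, we also have $\ell\le2+\Sigma_n+\log W\le1+\Sigma_n+W$. Thus $\sqrt\ell\le\sqrt{\Sigma_n\wedge L}+1+W/2$. Multiply by $X_n$, take expectations and apply (11). The remainder is at most $\frac52X_0\le5\epsilon$. □

### C.2 Proof of Theorem 5.3

Lemma C.1 with one sign, $z_1=x$ and $U=\xi_1\mathbf d$ gives
$$\langle\mathbf d,x\rangle\le2B(\mathbf d,x)\qquad(x\ge0).\tag{12}$$
We seek a rule such that, for every history $h$ and nonnegative $\mathbf d\in\mathcal U$, with $x=x(h)$,
$$\mathcal C(h,\mathbf d)\le24\sqrt\kappa\,B(\mathbf d,x)+10\tau\langle b,x\rangle.\tag{13}$$

Restrict the scales of coordinate $i$ to $[\tau b_i,2b_i]$. The rules then form a compact product of intervals, and each constraint (13) is closed. It suffices to satisfy any finite collection of constraints.

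The cost is convex in the scales, because $\rho_\epsilon(z)=\epsilon\rho_1(z/\epsilon)$ is the perspective of a convex function. By the minimax theorem, it suffices to satisfy (13) in expectation under each distribution on these finitely many pairs $(h,\mathbf d)$, using a rule that may depend on the distribution.

View such a distribution as a tree that reveals the events successively and ends by revealing $\mathbf d$. By continuity, we may assume its branching probabilities are dyadic rationals. Generate each branch with a fresh block of fair signs. Choose the rule
$$\epsilon_j=\mathbb E[d_{i_j}\mid e_1,\dots,e_j]+\tau b_{i_j}.$$
When $e_j$ has been revealed, apply Lemma C.2 to $d_{i_j}$ as a function of the later signs. Call the resulting bets $\pi_t^j$, and set them to zero at earlier times. The vectors $z_t=\sum_js_j\pi_t^j\mathbf e_{i_j}$ are predictable, and
$$\Big(\sum_tz_{t,i}^2\Big)^{1/2}\le\sum_{j:i_j=i}s_j\le2x_i.$$
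Sum the conclusions of Lemma C.2 with weights $s_j$, and apply Lemma C.1 with $U=\mathbf d$. This gives
$$\mathbb E\,\mathcal C(h,\mathbf d)\le2\sqrt\kappa\,\mathbb EB(\mathbf d,2x)+5\,\mathbb E\sum_js_j\epsilon_j\le4\sqrt\kappa\,\mathbb EB(\mathbf d,x)+10\,\mathbb E\langle\mathbf d+\tau b,x\rangle.$$
By (12) and $\kappa>1$, this is (13) in expectation, so the required rule exists.

On an actual run, $x(h)\le2a$, and Theorem 5.1 proves the first claim. For the second, take $\tau=1/d$. By (12), $\tau\langle b,a\rangle\le\max_ib_ia_i\le2B(a)$. □

## D PROOFS FOR OPTIMAL TUNING AND THE PRICE OF ADAPTATION

A *knockout* on a list of $2^l$ items uses $l$ fair signs, each selecting which half of the remaining list survives. A stake $\sigma$ on a half gains $\sigma$ if that half survives and loses $\sigma$ otherwise. Such stakes define predictable vectors as in Lemma C.1.

### D.1 The informed value

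Fixed scales in Theorem 5.1 give $V\le76\Gamma$. For the converse, the minimax theorem provides a law $\nu$ on the nonnegative part of the unit ball such that
$$\Gamma(a)=\inf_\epsilon\sum_ia_i\,\mathbb E_{U\sim\nu}\,\rho_{\epsilon_i}(U_i).$$
Let $\bar u_i=\mathbb EU_i$. Coordinates with $\bar u_i=0$ contribute nothing and may be dropped. Let $\mathcal L=\{2,4,8,\dots\}$. Define $l_i(u)$ as the largest $l\in\mathcal L$ with $u_i>4^l\bar u_i$, or zero if there is none. Then $u_i/\bar u_i\le4^{2l_i(u)+2}$. Taking $\epsilon_i=\bar u_i$ in (2),
$$\Gamma(a)\le C\sum_ia_i\Big(\bar u_i+\mathbb E\big[U_i\sqrt{l_i(U)}\big]\Big).\tag{14}$$

Choose $l^*\in\mathcal L$ larger than every $l_i(u)$ on the ball. Run a knockout on $2^{l^*}$ independent samples from $\nu$. When $l\in\mathcal L$ rounds remain, a coordinate $i$ without a favorite adopts the first surviving sample with $u_i>4^l\bar u_i$, if one exists. It then stakes $a_i/\sqrt l$ on its favorite's half for as long as that sample survives. Its squared stakes sum to at most $a_i^2$. It loses at most once, so its total gain satisfies $M_i\ge-a_i$.

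Condition on the signs and on the winner $U$, whose law is $\nu$. By Markov's inequality, the probability that another sample ever meets coordinate $i$'s adoption threshold is at most $\sum_{l\in\mathcal L}2^l4^{-l}<1/2$. Outside this event, $M_i=a_i\sqrt{l_i(U)}$. Therefore
$$\mathbb E[U_iM_i]\ge\tfrac12a_i\,\mathbb E\big[U_i\sqrt{l_i(U)}\big]-a_i\bar u_i.$$
Lemma C.1, applied conditionally on the samples, gives $\mathbb E\langle U,M\rangle\le2V(a)$. Also $\langle a,\bar u\rangle\le N(a)\le2V(a)$. Substituting into (14) proves part 1. □

### D.2 Submodular norms

Theorem 5.2 with $\eta=r=1$, together with $\omega\le V$, gives the general upper bound and the upper bound for $q=\infty$. For finite $q$, Jensen's inequality bounds the integrand of $I(a)$ by $\|a\|_qe^{-y^2/(2q)}$. Use this for $y>q$ and (10) elsewhere to obtain $I(a)\le2\|a\|_q+2\omega(a)\log q$.

For the lower bound, put $k=\lfloor\min\{q,\log_2d\}\rfloor$ and run a knockout on $2^k$ coordinates. When $l$ rounds remain, each survivor stakes $1/l$ on its own half. Take the winner's basis vector as comparator. It gains $\sum_{l\le k}1/l$.

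Since $\sum_{l'\ge l}l'^{-2}\le2/l$, the $n$th largest accumulator is at most $\sqrt{2/\max\{1,\log_2n\}}$. An informed learner can give that coordinate scale $n^{-2}$. Every $u$ in the unit ball satisfies $|u_i|\le1$ and has $\ell_1$ norm at most $2^{k/q}\le2$ on the active coordinates. Thus (2) and (6) give $V(a)\le C$ for every outcome. Lemma C.1 now implies $\Pi(\ell_q)\ge c\sum_{l\le k}1/l$, proving part 2. □

### D.3 General absolute norms

The upper bound follows from (3), (6) and $N\le2V$. Since $\Pi\ge1$, it suffices to prove the lower bound for large $d$.

Let $k=2^l$ be the largest power of two with $2k^3\le d$. Put $J=\lfloor\sqrt l\rfloor$ and $m_r=(2J)^r$ for $r=1,\dots,J$. For large $l$ we have $m_J\le k$, so we may fix subsets $P_r$ of the field $\mathbb F_k$ with $|P_r|=m_r$. Label at most $2k^3$ coordinates by tuples $(r,j,y,x)$, where $j\in P_r$ and $y,x\in\mathbb F_k$.

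A *word* $\sigma$ assigns a symbol $\sigma_{r,j}\in\mathbb F_k$ to each pair $(r,j)$. Let $p_r^\sigma$ be the polynomial whose coefficients are the symbols of $\sigma$ from stages before $r$, in a fixed order. It has at most $\sum_{r'<r}m_{r'}\le m_r/J$ coefficients. Let $u^\sigma$ be the indicator of the coordinates $(r,j,p_r^\sigma(j),\sigma_{r,j})$, and define
$$N(z)=\max\Big\{\|z\|_\infty,\ \max_\sigma\langle u^\sigma,|z|\rangle\Big\}.$$

The adversary builds a word stage by stage. For each $j\in P_r$, it runs a knockout on the $k$ coordinates $(r,j,p_r^\sigma(j),\cdot)$. Each survivor stakes $1/(m_r\sqrt l)$ on its own half, and the winner determines $\sigma_{r,j}$. These coordinates have accumulators at most $1/m_r$, and $u^\sigma$ gains $J\sqrt l$ in total.

Fix an outcome. Let $a'$ be $a$ with its entries on the support of $u^\sigma$ set to zero. Consider another word $\sigma'$, first differing from $\sigma$ at stage $r_0$. Earlier stages contribute zero to $\langle u^{\sigma'},a'\rangle$, and stage $r_0$ contributes at most one. At each later stage the two polynomials differ, so they agree at fewer than $m_r/J$ points. Such a stage contributes at most $1/J$. Hence $N(a')\le2$.

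An informed learner uses scale $1$ on the support of $u^\sigma$ and $1/k$ elsewhere. Then $\sum_ia_i\epsilon_i\le2J$, and the accumulators on that support sum to at most $J$. Every comparator has $|u_i|\le1$. By (2) and (6),
$$V(a)\le C\Big(J+N(a')\sqrt{1+\log(1+k)}\Big)\le C\sqrt l.$$
Lemma C.1 gives $\Pi(N)\ge cJ\ge c'\sqrt{\log d}$. □

## E PROOFS FOR THE DIRECT COMPARISON WITH EARLIER METHODS

### E.1 DA-AdaGrad

Put $\sigma=1/\sqrt{3n}$ and $\bar\eta=\eta\sqrt{1+\gamma}$. Unused rounds receive zero gradients. Suppose first that the constant gradient $-\sigma\mathbf e_1$ leaves $w_{t,1}<1/2$ for all $t\le n$. The regret against $\mathbf e_1$ is then at least $n\sigma/2\ge d/4$.

Otherwise, by scale invariance, a prefix of at most $n$ arbitrarily small gradients makes every maximal displacement at least $1/2$. Choose it so that its regret contribution is negligible and every accumulator is at most $\sigma$. The $t$th subsequent gradient of magnitude $\sigma$ produces an unprojected step of length between $\bar\eta/(2\sqrt{t+1})$ and $\bar\eta/\sqrt t$. Both continuations below are admissible.

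If $\bar\eta\ge d^{-1/2}$, play $g_{t,i}=\sigma\operatorname{sign}(w_{t,i})$ for $2n$ rounds, with $\operatorname{sign}(0)=1$. Consecutive iterates satisfy $|w_{t,i}|+|w_{t+1,i}|\ge\min\{1,\bar\eta/\sqrt{8n}\}$. The regret against zero over these rounds is at least
$$dn\sigma\min\{1,\bar\eta/\sqrt{8n}\}\ge\sqrt{d/24}.$$

If $\bar\eta<d^{-1/2}$, use only coordinate 1. Play $n$ independent gradients $\pm\sigma$. Then draw a fair sign $\zeta$ and play $-\zeta\sigma$ for $n$ rounds. Against $\zeta\mathbf e_1$, the first phase has expected regret zero, and each round of the second has nonnegative regret. With probability at least $1/2$, the second phase starts with $\zeta w_{t,1}\le0$. In that case $\zeta w_{t,1}\le1/2$ for at least $\min\{n,\sqrt n/(2\bar\eta)\}$ rounds. The expected regret is at least
$$\frac\sigma4\min\Big\{n,\frac{\sqrt n}{2\bar\eta}\Big\}\ge\frac{\sqrt d}{8\sqrt3}.$$
Both bounds strictly exceed $\sqrt d/14$, which absorbs the prefix. □

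### E.2 Per-coordinate methods

This argument uses the loss–regret tradeoff of Streeter & McMahan (2012). Feed coordinate $i$ a sequence in $\{\pm T^{-1/2}\}^T$, with $T\ge d^2$. Let $S$ be its sum, $K_i$ the learner's loss in that coordinate, and $\bar K_i$ the maximum of $K_i$ over such sequences. Under uniformly random signs, $\mathbb EK_i=0$, so $\bar K_i\ge0$.

Put $\lambda=\sqrt{\log d}$. If the first alternative of the proposition fails, then $K_i+|S|<\lambda$ on every sequence. Therefore
$$K_i\le\bar K_i-\mathbf 1\{|S|\ge\lambda+1\},$$
and taking expectations gives $\bar K_i\ge\Pr(|S|\ge\lambda+1)$. As $T\to\infty$, this probability tends to a Gaussian tail of size $d^{-1/2-o(1)}$. It exceeds $d^{-2/3}$ for large $d$ and $T$. Playing a maximizing sequence in every coordinate simultaneously gives regret $\sum_i\bar K_i\ge d^{1/3}$ against zero. □
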